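\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\numberwithin{equation}{section}

\begin{document}

\title{An optimal sublinear algorithm for short segment detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short segments with shifted means, such as copy number variants, are usually sought by algorithms that read all $n$ observations of a sequence. We show that this is unnecessary even at the detection boundary, and we determine, with the exact constant, how many observations must be read. For a segment of unknown length between $\log n$ and a fixed power of $n$, whose strength is $\theta>1$ times the detection threshold, the answer is $(1+o(1))\,n\log\log n/(\theta\log n)$. A single formula covers general sets of lengths, length-dependent strengths and many segments. The lower bound holds for all randomized adaptive algorithms. It is attained by a multiscale sieve that runs in sublinear time, assigns significance levels, and loses asymptotically no information. When the segments are not very short, a version based only on ranks attains the same constant without knowing the noise distribution.
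\end{abstract}

\section{Introduction}
A copy number variant appears in genomic data as a short stretch of shifted measurements inside a very long sequence. Methods for finding such stretches are judged both by how weak a segment they can find and by how much work they do. The first criterion is well understood. In Gaussian noise, the strength $S$ of a segment is its length times its squared standardized height, and a short segment becomes detectable at $S=2\log n$ \citep{ADH,JCL,CW}. For the second criterion, linear time is the usual benchmark. \citet{HNXZ} reached it with a rank-based method, the 4S algorithm, and pointed out that speed and theoretical guarantees seldom come together. They also observed that a short, high segment (type A) and a long, low one (type B) of the same strength are usually not equally easy for a fast algorithm. This raises a basic question. What is the least work needed to find segments of given strengths, and how does it depend on the lengths that are allowed?

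Standard procedures \citep{OVLW,FMS}, fast scans \citep{ADH,Walther} and rank scans \citep{ACTW} all read the whole sequence. Optimistic search \citep{KLHMB} evaluates few statistics, but it needs the cumulative sums of all the data. Intelligent sampling \citep{LBM} is sublinear, and its multiple change-point theory concerns long segments with jumps bounded away from zero, which lie far above the detection boundary. Detection on a computational budget has also been studied for pulsars \citep{MBR} and for edges in images \citep{HNAGB}. The closest results come from adaptive sensing, where a position can be measured repeatedly. \citet{HCN} and \citet{MN} showed that discarding unpromising coordinates in rounds removes the factor $\log n$ from sparse recovery. \citet{TC} obtained upper and lower bounds for unions of intervals of one known length. \citet{GT} treat change points with unknown spacing under bandit feedback, with upper bounds that carry logarithmic factors and unspecified constants. To our knowledge, not even the order of the cost has been determined for segments of unknown length.

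In this paper we find this cost to first order. Suppose that there are at most $K$ segments of strength at least $S$, that their lengths range over $J$ dyadic scales, and that the error probability must be at most $\beta\to0$. If the task can be done with all the data, and the segments are sparse and not too short, then the least possible expected number of observations read is
\begin{equation}\label{flat}
(1+o(1))\,\frac{2n}{S}\left(\sqrt{\log J}+\sqrt{\log (K/\beta)}\right)^2 .
\end{equation}
The result has four parts. First, a simple sieve attains (\ref{flat}) and controls false positives in finite samples. Second, no algorithm does better. In particular, an unknown length forces the term $\log J$, which is typically $\log\log n$, although it has no first-order effect on the detection boundary. Third, the entries read by the sieve are asymptotically sufficient: the behavior of any full-data procedure can be reproduced from them. Fourth, for segments much longer than $S$, a rank version attains (\ref{flat}) for every noise density with finite Fisher information, and under a mild regularity condition an algorithm that knows the density does no better.

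\section{Method}
\subsection{Notations and the main idea}
We consider the model
\[
X_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the $\varepsilon_i$ are independent with a fixed, absolutely continuous density $f$ and distribution function $F$. We assume that the Fisher information $\int f'^2/f$ is finite and write it as $\sigma^{-2}$. For Gaussian noise, which we take to be centered, $\sigma$ is the standard deviation. The vector $\bmu$ vanishes outside some disjoint intervals, the \emph{signal segments}, and is constant on each of them. A segment $I$ of height $\nu$ has \emph{strength} $|I|\nu^2/\sigma^2$. It has \emph{scale} $j$ if $2^j\le |I|<2^{j+1}$.

The user chooses a set $\cJ$ of $J$ scales, a target strength $S_j>0$ for each $j\in\cJ$, and an integer $K\ge1$. Put $\ell=2^{\min\cJ}$ and $L=2^{1+\max\cJ}$. Let $\cM$ be the set of vectors $\bmu$ with at most $K$ signal segments, possibly none, such that each segment has a scale $j\in\cJ$ and strength at least $S_j$, and the gaps between segments are at least $4L$.

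An \emph{algorithm} reads entries of $X$ one at a time. It may choose each position using the values seen so far and a random seed. It stops after reading $N$ distinct entries and reports disjoint intervals. It \emph{recovers} $\bmu$ if each reported interval meets exactly one signal segment and each signal segment meets exactly one reported interval. This is identification in the sense of \citet{HNXZ}, with no false positive. The \emph{error} of an algorithm is the supremum over $\cM$ of the probability that recovery fails, and its \emph{cost} is $\sup_{\bmu\in\cM}E_{\bmu}N$. For $0<\beta<1$, define
\[
Q=\inf\{\text{cost of an algorithm with error at most }\beta\},
\]
where the algorithms may depend on $f$, and $\inf\emptyset=\infty$. Write $S_{(1)}\le\dots\le S_{(J)}$ for the ordered targets, and set
\begin{equation}\label{rho}
b=\log\frac K\beta,\qquad
\rho=\max\left\{\frac1\ell,\ \max_{1\le k\le J}\frac{2(\sqrt{\log k}+\sqrt b)^2}{S_{(k)}}\right\}.
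\end{equation}
Our main result is that $Q\sim\rho n$.

To see where (\ref{rho}) comes from, let all targets equal $S$ and look at a regular subsample of density $p$. We need $p\ge1/\ell$ to hit every segment. A segment then has a $z$-score near $\sqrt{pS}$, so all $K$ segments are likely to exceed $z=\sqrt{pS}-\sqrt{2b}$. Very many windows of pure noise also exceed $z$. This does no harm as long as they cover a small fraction of the sequence, because we can then afford to look at them more closely. A position lies in about $J$ essentially different windows, so the covered fraction is about $Je^{-z^2/2}$. Hence $z^2$ has to exceed only $2\log J$, rather than $2\log n$.

The lower bound shows that this covering cannot be avoided. Fix a position and consider the nested dyadic intervals that contain it. If an algorithm samples all of them at a lower density, then chance fluctuations prevent it from ruling out all of them as signal segments. So almost every position lies in some densely sampled dyadic interval. The maximal such intervals are disjoint, and their costs add up.

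\subsection{Algorithm}
We use a sparse family of windows, as in \citet{ADH} and \citet{Walther}. Fix $0<\eta\le1$. For $j\in\cJ$, cut $\{1,\dots,n\}$ into consecutive cells of $\lceil\eta2^{j-1}\rceil$ positions, the last one possibly shorter. For an interval $I$ of scale $j$, let $W(I)$ be the union of the cells that meet $I$, and let $\cW_j$ be the set of these \emph{windows}. Windows from different scales are treated as distinct. We have $I\subset W(I)$ and $|W(I)|\le(1+\eta)|I|<2L$. A window has at most $6/\eta$ cells, so a position lies in at most $D=36/\eta^2$ members of $\cW_j$. Therefore
\begin{equation}\label{depth}
\sum_{W\in\cW_j}|W|\le Dn .
\end{equation}

Choose a starting density $p\in[1/\ell,1]$ and a level $\alpha\in(0,1)$. Put $p_r=\min\{4^rp,1\}$ for $r=0,\dots,R$, where $R$ is the first index with $p_R=1$. The grid $G_r=\{i\le n:\lfloor p_ri\rfloor>\lfloor p_r(i-1)\rfloor\}$ has $\lfloor p_rn\rfloor$ points, and an interval of length $m$ contains $\lfloor p_rm\rfloor$ or $\lceil p_rm\rceil$ of them. Define
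\begin{gather*}
Z_r(W)=\frac{\big|\sum_{i\in W\cap G_r}X_i\big|}{\sigma\sqrt{|W\cap G_r|}},\qquad u=\sqrt{2\log(2K/\beta)},\\
\kappa_j=\Big(1+\eta+\frac{2}{p2^j}\Big)^{-3/2},\qquad z_j=\kappa_j\sqrt{pS_j}-u .
\end{gather*}
The \emph{sieve} starts with all windows active and has three steps.

Step 1: sifting. For $r=0,\dots,R-1$, read the entries of $G_r$ that lie in active windows, and deactivate each active $W\in\cW_j$ with $Z_r(W)<2^rz_j$.

Step 2: testing. Read the remaining active windows in full. Give each of them the adjusted $p$-value $(DJn/|W|)\exp\{-Z_R(W)^2/2\}$, and call it significant if this is at most $\alpha$.

Step 3: merging. Report the maximal intervals in the union of the significant windows.

Elimination in rounds is borrowed from \citet{HCN} and \citet{MN}. Here all scales share one subsample, and the thresholds are set by the fraction of the sequence that survives.

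When $f$ is unknown, we replace the two colors used by 4S with $M$ colors. Read the first and the last $\lceil n^{5/6}\rceil$ entries as two pilot samples. A window that starts in the left half of the sequence uses the right pilot, and any other window uses the left pilot. The empirical $a/M$-quantiles of the pilot, $a=1,\dots,M-1$, divide the real line into $M$ intervals, which we call colors. Let $m=|W\cap G_r|$, and let $m_a$ of these $m$ entries have color $a$. The \emph{rank sieve} runs the same three steps with
\begin{equation}\label{rank}
Z_r(W)=(1-2\eta)\Big\{\frac Mm\sum_{a=1}^M\Big(m_a-\frac mM\Big)^2\Big\}^{1/2},\qquad \kappa_j=1-4\eta .
\end{equation}
It uses only comparisons between entries, and needs neither $f$ nor $\sigma$.

\subsection{Theory: cost and optimality}
We begin with a non-asymptotic guarantee.

\begin{theorem}\label{thm1}
Let the noise be Gaussian and $\bmu\in\cM$. The sieve has the following properties.
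\begin{enumerate}
\item[(a)] With probability at least $1-\beta/2$, the window $W(I)$ survives Step 1 for every signal segment $I$.
\item[(b)] If $z_j\ge1$ for all $j$, then
\[
E_{\bmu}N\le pn\Big(1+16D\sum_{j\in\cJ}e^{-z_j^2/2}\Big)+5KL .
\]
\item[(c)] With probability at least $1-\alpha$, no window on which $\bmu$ vanishes is significant. This also holds for $\bmu\notin\cM$.
\item[(d)] If $\sqrt{S_j/(1+\eta)}\ge\sqrt{2\log\{DJn/(\alpha2^j)\}}+u$ for all $j$, then the error is at most $\alpha+3\beta/4$.
\end{enumerate}
\end{theorem}

Part (a) implies that the unread entries carry almost no information, for any purpose.

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm1}, replace every unread entry by an independent draw from $f$. The law of the resulting sequence is within total variation distance $\beta/2$ of the law of $X$.
\end{corollary}

So any test, estimator or confidence set can be applied to the completed sequence, and on $\cM$ its power or coverage changes by at most $\beta/2$.

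From now on $n\to\infty$, and $\cJ$, $S_j$, $K$ and $\beta$ may depend on $n$. Put $\bar S=\max_jS_j$. For $Y$ with density $f(\cdot-\nu)$, let $\Lambda_\nu=\log\{f(Y-\nu)/f(Y)\}$. We call $f$ \emph{regular} if
\begin{equation}\label{reg}
E\Lambda_\nu=(1+o(1))\frac{\nu^2}{2\sigma^2},\qquad \operatorname{Var}\Lambda_\nu=O(\nu^2)\qquad(\nu\to0).
\end{equation}
A Taylor expansion and dominated convergence give (\ref{reg}) whenever $\log f$ is Lipschitz. This covers the logistic, the Laplace and all Student $t$ densities. For Gaussian noise, the mean is $\nu^2/(2\sigma^2)$ and the variance is $\nu^2/\sigma^2$ for every $\nu$.

The next lemma is the core of the lower bound. It says that a lightly sampled chain of intervals cannot be ruled out, however the sampling is adapted to the data.

\begin{lemma}\label{lem1}
Fix $0<\delta<1$, let $b\to\infty$, let $k\ge1$ and $S>0$ depend on $n$, and put $t=2(1-\delta)^2(\sqrt{\log k}+\sqrt b)^2$. Let $I_1\subset\dots\subset I_k$ be intervals with $|I_{h+1}|\ge t^2|I_h|$. Assume that $f$ is Gaussian, or that $f$ is regular and $S=o(|I_1|)$. Let $P_0$ correspond to a vector $\bmu$ that vanishes on $I_k$, and $P_h$ to the same vector with $\nu_h=\sigma\sqrt{S/|I_h|}$ added on $I_h$. Let $A$ be an event determined by the run of an algorithm, on which at most $t|I_h|/S$ entries of $I_h$ are read for every $h$. Then
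\[
P_0(A)\le 2e^{(1-\delta/2)b}\,\frac1k\sum_{h=1}^kP_h(A)+o(1).
\]
The $o(1)$ term does not depend on the algorithm, on $A$, on $\bmu$ or on the locations of the intervals.
\end{lemma}

\begin{theorem}\label{thm2}
Let $\beta\to0$ and $KL=o(n)$. Assume that $f$ is Gaussian, or that $f$ is regular and $\bar S=o(\ell)$. Then $Q\ge(1-o(1))\rho n$.
\end{theorem}

For $K=1$, the proof bounds the expected number of entries read under pure noise, and it applies even to algorithms that only decide whether a segment is present. The proof is also unchanged if a position may be measured repeatedly with fresh noise and $N$ counts measurements.

To match the two bounds we use the following conditions.
\begin{enumerate}
\item[(A1)] $\beta\to0$, $KL=o(n)$ and $KL=o(\rho n)$.
\item[(A2)] $\min_j\rho\,(2^j+S_j/b)\to\infty$.
\item[(A3)] For a fixed $\gamma>0$ and all $j\in\cJ$,
\[
\sqrt{S_j}\ge(1+\gamma)\Big[\sqrt{2\log\{Jn/(2^j\beta)\}}+\sqrt{2b}\Big].
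\]
\end{enumerate}
Condition (A1) is sparsity. Condition (A2) excludes integer rounding effects, which arise when a segment contains a bounded number of sampled points, each carrying information of order $b$. It holds if $\rho\ell\to\infty$, and also if the targets are equal and $b=o(\log J)$. Condition (A3) ensures that the segments can be found from the full data. For one segment of length $n^{o(1)}$ and $\beta=n^{-o(1)}$, it asks for a fixed factor more than $2\log n$.

Given a fixed $\delta\in(0,1)$, we tune the sieve by
\begin{equation}\label{tune}
p=\min\{1,(1+\delta)^4\rho\},\qquad\alpha=\beta/8,\qquad(1-4\eta)(1+\min\{\delta,\gamma\})>1,
\end{equation}
with $\eta$ fixed. When (A3) is not assumed, we take $\gamma=1$ in (\ref{tune}).

\begin{theorem}\label{thm3}
Let the noise be Gaussian, and assume (A1) and (A2). If some procedure that reads all the data has error at most $\beta/2$, then
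\[
Q=(1+o(1))\rho n .
\]
This is the case under (A3). Moreover, under (A3) the sieve tuned by (\ref{tune}) has error at most $\beta$ for large $n$, and cost at most $\{(1+\delta)^4+o(1)\}\rho n$.
\end{theorem}

The last theorem shows that the noise distribution need not be known.

\begin{theorem}\label{thm4}
Assume $\beta\to0$, (A3), $\bar S=o(\ell)$, $\bar S\le n^{1/6}$ and $KL\le n^{1/2}$. Let $M\to\infty$ with $M=o(\min\{b,\ell/\bar S,\log n\})$. For every $f$ with finite Fisher information, the rank sieve tuned by (\ref{tune}) has error at most $\beta$ for large $n$, and cost at most $\{(1+\delta)^4+o(1)\}\rho n$. If $f$ is regular, then $Q=(1+o(1))\rho n$.
\end{theorem}

\subsection{Implementation}
The saving in reads is also a saving in time. By (\ref{depth}) there are at most $2Dn/\ell\le2Dpn$ windows, so with cumulative sums along $G_0$ the first round takes $O(pn)$ operations for fixed $\eta$. In later rounds we sum over each active window separately. For windows of pure noise, the expected work is the quantity bounded in the proof of Theorem \ref{thm1}(b). The windows that meet a signal segment number $O(KL)$ and have total length at most $5DJKL$. Since $\sum_rp_r<3$, summing over them and sorting them for Step 3 takes $O(KL\log n)$ operations.

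Under (A1)--(A3), the expected running time of the sieve is therefore $O(\rho n+KL\log n)$. By Theorem \ref{thm2} this order is optimal when $KL\log n=O(\rho n)$. The rank sieve needs at most $O(M)$ times as many operations, and $M$ may grow arbitrarily slowly.

\section{Examples}
We evaluate (\ref{rho}) in four settings. Throughout, $\theta>1$ and $0<\zeta<1$ are fixed. Unless stated otherwise, the noise is Gaussian, $K=1$ and $\beta=1/\log\log n$. Conditions (A1)--(A3) hold in each case.

\begin{example}[Unknown length]\rm
Let $S_j=2\theta\log n$ for all scales with $\log n\le2^j\le n^\zeta$. Then $\log J\sim\log\log n$ and $b=o(\log J)$, so
\[
Q\sim\frac{n\log\log n}{\theta\log n}.
\]
For $\theta<1$, recovery is impossible even with all the data \citep{ADH}. Thus a vanishing fraction of the data suffices as soon as the boundary is crossed. If the scales start at $(\log n)^2$ and $\zeta<1/2$, the same formula holds for every regular $f$, including the Cauchy density, and the rank sieve attains it.
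\end{example}

\begin{example}[Types A and B]\rm
Take a single scale, with lengths from $\ell$ to $2\ell$ where $\ell\le n^\zeta$, and $S=2\theta\log n$. If $\ell=o(S/b)$, then $Q\sim n/\ell$. If $\ell b/S\to\infty$, then $Q\sim nb/(\theta\log n)$, whatever the value of $\ell$. At equal strength, type A is therefore the more expensive type, and the change occurs at lengths of order $S/b$. If instead all scales from $\ell\le\log n$ to $n^\zeta$ are allowed, then
\[
Q\sim n\max\Big\{\frac1\ell,\ \frac{\log\log n}{\theta\log n}\Big\}.
\]
A linear cost is needed exactly when segments of bounded length must be found. For type B, not knowing the length multiplies the cost by $(\log\log n)/b$.
\end{example}

\begin{example}[The multiscale boundary]\rm
Longer segments are detectable at lower strength \citep{CW}. Let $S_j=2\theta\log(n/2^j)$ for $\log n\le2^j\le n^\zeta$. The maximum in (\ref{rho}) is attained to first order at $k=\lfloor\log n/\log\log n\rfloor$, and
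\[
Q\sim\frac{n\log\log n}{\theta(1-\zeta)\log n}.
\]
\end{example}

\begin{example}[Many segments]\rm
Let $K=\lfloor n^\zeta\rfloor$, $\ell\to\infty$, $L=n^{o(1)}$ and $S_j=2\theta(1+\sqrt\zeta)^2\log n$. Then $Q/n\to\zeta/\{\theta(1+\sqrt\zeta)^2\}$. A positive fraction of the data is now needed, but always less than one quarter.
\end{example}

\section{Discussion}
We determined the number of observations needed to find sparse segments, and gave an algorithm that attains it. Whether a segment can be found is governed by the number of possible locations. The fraction of the data needed to find it is governed by the number of possible scales. Formula (\ref{rho}) also gives a precise form to the distinction between types A and B drawn by \citet{HNXZ}.

The results have limits. They are theoretical, and we report no numerical experiments. At the boundary the saving is only of order $\log n/\log\log n$, and the $o(1)$ terms decay slowly, so practical gains should be expected mainly for targets well above the boundary. The targets are inputs of the algorithm, and weaker segments may be missed, although Theorem \ref{thm1}(c) remains valid in their presence. For non-Gaussian noise we treat only segments much longer than their target strength, which is the range where Fisher information is the relevant measure. Dependent noise is not covered.

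The lower bound uses the fact that two dyadic intervals are nested or disjoint. This fails for rectangles with unknown aspect ratio in an image, where one observation can serve many overlapping shapes. We leave the exact cost of that problem open.

\section{Appendix}
By rescaling we take $\sigma=1$. For a standard normal $\xi$ and $y\ge0$, we use $P(\xi\ge y)\le\frac12e^{-y^2/2}$. A window on which $\bmu$ vanishes is called \emph{null}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.}\\
For a null window and $y\ge0$,
\begin{equation}\label{nulltail}
P\{Z_r(W)\ge y\}\le e^{-y^2/2}.
\end{equation}
Let $I$ be a signal segment of scale $j$ and height $\nu$. The window $W(I)$ meets no other segment. Put $x=p_r|I|$, so that $x\ge p2^j\ge1$. Then $|I\cap G_r|\ge\lfloor x\rfloor\ge x/(1+2/x)$ and $|W(I)\cap G_r|\le x(1+\eta+1/x)$. The normalized sum that defines $Z_r(W(I))$ therefore has unit variance and a mean of absolute value at least $\kappa_j|\nu|\sqrt x\ge\kappa_j\sqrt{p_rS_j}$. Hence
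\begin{equation}\label{sigtail}
P\big\{Z_r(W(I))<\kappa_j\sqrt{p_rS_j}-y\big\}\le\tfrac12e^{-y^2/2}.
\end{equation}
For $r=R$ there is no rounding, and (\ref{sigtail}) holds with $(1+\eta)^{-1/2}$ in place of $\kappa_j$.

(a) For $r<R$ we have $2^rz_j=\kappa_j\sqrt{p_rS_j}-2^ru$. Put $w=e^{-u^2/2}=\beta/(2K)\le1/2$. By (\ref{sigtail}), $W(I)$ is deactivated with probability at most $\frac12\sum_{r\ge0}w^{4^r}\le w$. Now sum over the segments.

(b) Round $0$ reads at most $pn$ entries. The windows that meet a signal segment cover at most $5KL$ positions. Regard Step 2 as round $R$. A null window $W\in\cW_j$ is active in round $r+1$ with probability at most $\exp(-4^rz_j^2/2)$, and it then requires at most $\lceil p_{r+1}|W|\rceil\le8\cdot4^rp|W|$ reads. For $z\ge1$,
\[
\sum_{r\ge0}4^re^{-4^rz^2/2}\le e^{-z^2/2}\sum_{r\ge0}4^re^{-(4^r-1)/2}\le2e^{-z^2/2}.
\]
Summing over the windows with (\ref{depth}) gives the bound.

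(c) By (\ref{nulltail}), a null window is significant with probability at most $\alpha|W|/(DJn)$. By (\ref{depth}), these numbers sum to at most $\alpha$.

(d) By the hypothesis and (\ref{sigtail}) with $r=R$ and $y=u$, the adjusted $p$-value of $W(I)$ exceeds $\alpha$ with probability at most $\beta/(4K)$. Together with (a) and (c), this shows that outside an event of probability $\alpha+3\beta/4$, every $W(I)$ is significant and every significant window meets a signal segment. The significant windows that meet $I$ all meet $W(I)$, so their union is an interval containing $I$. Windows are shorter than $2L$ and gaps are at least $4L$. So the unions belonging to different segments neither overlap nor touch, and $\bmu$ is recovered. $\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor1}.}\\
Let $\varepsilon'$ be an independent copy of the noise. Define $X'_i=X_i$ if $i$ is read, and $X'_i=\mu_i+\varepsilon'_i$ otherwise. For a fixed set $B$, the event that exactly $B$ is read depends only on $(X_i)_{i\in B}$. So $X$ and $X'$ have the same law on this event, and summing over $B$ shows that they have the same law. By Theorem \ref{thm1}(a), with probability at least $1-\beta/2$ all unread positions have $\mu_i=0$. In that case $X'$ equals the sequence completed with $\varepsilon'$. $\square$

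\medskip
\noindent\textbf{Proof of Lemma \ref{lem1}.}\\
We first remove the adaptivity, using the stack representation familiar from bandit problems \citep{LS}. Put $I_0=\emptyset$ and call $I_i\setminus I_{i-1}$ the $i$th shell. Under $P_h$, $0\le h\le k$, the entries of shell $i$ are independent, with density $f(\cdot-\nu_h)$ if $i\le h$ and $f$ if $i>h$. Give each shell an infinite stack of independent variables with this density. Whenever the algorithm reads a new position in a shell, hand it the next element of that stack. This does not change the law of the run.

Put $m_i=\lfloor t/\nu_i^2\rfloor=\lfloor t|I_i|/S\rfloor$. The event $A$ fails as soon as element $m_i+1$ of some stack $i$ is requested. So $A$ is determined by the seed, the entries outside $I_k$, and the first $m_i$ elements of each stack $i$. Let $U_h$ be the product of $f(Y-\nu_h)/f(Y)$ over the first $m_h$ elements $Y$ of stack $h$. Let $V_h$ be the product of the same ratio over the first $m_i$ elements of all stacks $i<h$, with $V_1=1$. Then
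\begin{equation}\label{com}
P_h(A)\ge E_0(1_AU_hV_h).
\end{equation}
Under $P_0$ the variables $U_1,\dots,U_k$ are independent, and $U_h$ is independent of $V_h$.

Under $P_0$, each term of $-\log U_h$ or $-\log V_h$ is distributed as $\Lambda_{-\nu_h}$. Since $t\to\infty$, for large $n$ we have
\[
\nu_h^2\sum_{i<h}m_i\le t\sum_{i<h}|I_i|/|I_h|\le2/t .
\]
By (\ref{reg}), or its exact Gaussian form, $-\log V_h$ has mean and variance $O(1/t)$. Hence
\begin{equation}\label{V}
\max_hP_0(V_h<1/2)\to0 .
\end{equation}
Put $\lambda=e^{-(1-\delta/2)b}$. We claim that
\begin{equation}\label{claim}
P_0\Big(\sum_{h=1}^kU_h1\{V_h\ge1/2\}\ge k\lambda\Big)\to1 .
\end{equation}
This probability does not involve the algorithm, $A$, $\bmu$ or the locations. With (\ref{com}), the claim gives $k^{-1}\sum_hP_h(A)\ge\frac\lambda2\{P_0(A)-o(1)\}$, which is the lemma. To prove (\ref{claim}), we may pass to a subsequence on which $k$ is bounded or tends to infinity.

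Suppose that $k$ is bounded. Then $-\log U_1$ has mean at most $(1+o(1))t/2=(1+o(1))(1-\delta)^2b$ and variance $O(b)$. By Chebyshev's inequality, $U_1\ge e^{-(1-\delta)b}$ with probability tending to one. For large $n$ this bound exceeds $k\lambda$, and (\ref{claim}) follows.

Suppose that $k\to\infty$. Put $T_h=\min\{1,U_h/(k\lambda)\}$. We bound $E_0T_h$ through an intermediate distribution, as in \citet{Blahut}. Let $s=\sqrt{\log k}/(\sqrt{\log k}+\sqrt b)$, so that
\[
s^2t/2=(1-\delta)^2\log k,\qquad(1-s)^2t/2=(1-\delta)^2b .
\]
Let $g_0$, $g_s$ and $g_1$ be the joint densities of $m_h$ independent observations shifted by $0$, $s\nu_h$ and $\nu_h$. Under $g_s$, the variable $\log(g_s/g_0)$ has mean at most $(1+o(1))(1-\delta)^2\log k$ and variance $O(\log k)$. Likewise, $\log(g_s/g_1)$ has mean at most $(1+o(1))(1-\delta)^2b$ and variance $O(b)$. These bounds are uniform in $h$. By Chebyshev's inequality, for large $n$ the two inequalities
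\[
g_0\ge k^{-(1-\delta)}g_s,\qquad g_1\ge e^{-(1-\delta)b}g_s
\]
hold together on a set of $g_s$-probability at least $1/2$. Therefore
\[
E_0T_h=\int\min\Big\{g_0,\frac{g_1}{k\lambda}\Big\}\ge\frac1{2k}\min\{k^\delta,e^{\delta b/2}\},
\]
and $\tau=\sum_hE_0T_h\to\infty$. The $T_h$ are independent and lie in $[0,1]$, so their sum has variance at most $\tau$, and $\sum_hT_h/\tau\to1$ in probability. By (\ref{V}) and the independence of $T_h$ and $V_h$, we have $E_0\sum_hT_h1\{V_h<1/2\}=o(\tau)$. Hence $\sum_hT_h1\{V_h\ge1/2\}\ge1$ with probability tending to one. Since $U_h\ge k\lambda T_h$, this proves (\ref{claim}). $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.}\\
Fix $0<\delta<1$ and an algorithm with error at most $\beta$. We start with the second term of (\ref{rho}).

\emph{Choice of scales.} Let $k^*$ attain the inner maximum in (\ref{rho}). Put $S=S_{(k^*)}$, $t^*=2(\sqrt{\log k^*}+\sqrt b)^2$ and $d=\lceil2\log_2t^*\rceil$. At least $k^*$ scales have $S_j\le S$. Among them we can choose $k=\lceil k^*/d\rceil$ scales $j_1<\dots<j_k$ with $j_{h+1}-j_h\ge d$. Define $t$ as in Lemma \ref{lem1}. Then $t\le t^*$, so $2^d\ge t^2$. Also $\sqrt{\log k}\ge\sqrt{\log k^*}-\sqrt{\log d}$ and $\log d=o(t^*)$, so
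\begin{equation}\label{tt}
t\ge(1-o(1))(1-\delta)^2t^* .
\end{equation}
Let $n'=L\lfloor n/L\rfloor$. For $1\le x\le n'$, let $I_h(x)$ be the dyadic interval $((a-1)2^{j_h},a2^{j_h}]$, with $a$ an integer, that contains $x$. We regard it as a segment of positive height and strength $S$. Call a list $C$ of such segments \emph{separated} if all its gaps are at least $4L$. A separated list of at most $K$ segments defines a member of $\cM$. Write $P_C$ for its law, and $\cR(C)$ for the event that the output recovers $C$.

\emph{Reduction to one segment.} Let $C^+=(I^1,\dots,I^K)$ be separated, and let $C^+_{-i}$ be this list without $I^i$. We claim that
\begin{equation}\label{two}
\sum_{i=1}^KP_{C^+}\{\cR(C^+_{-i})\}\le2\beta .
\end{equation}
On each of these events there are $K-1$ reported intervals, so $\cR(C^+)$ fails. It remains to check that at most two of the events occur together. If two occur, then every segment of $C^+$ meets exactly one reported interval. This defines a map from $K$ segments onto $K-1$ intervals, so exactly one pair of segments has a common image. The event $\cR(C^+_{-i})$ requires $I^i$ to belong to this pair. This proves (\ref{two}).

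Now draw $I^1,\dots,I^K$ independently, each equal to $I_h(x)$ with $x$ and $h$ independent and uniform. Let $H_m$ be the event that the first $m$ of them are separated. Since $KL=o(n)$, $H_{K-1}$ has positive probability. By (\ref{two}) and symmetry,
\[
E\big[1_{H_K}P_{C^+}\{\cR(C^+_{-K})\}\big]\le\frac{2\beta}KP(H_K)\le2e^{-b}P(H_{K-1}).
\]
So there is a separated list $C$ of $K-1$ segments such that, given $C^+_{-K}=C$, the conditional expectation of the variable on the left is at most $2e^{-b}$. Fix this $C$, which is empty if $K=1$. Let $\Omega$ be the union of the blocks $((a-1)L,aL]\subset[1,n']$ whose gap to every segment of $C$ is at least $4L$. Then $|\Omega|=n-O(KL)=n-o(n)$. Each $I_h(x)$ lies in the block that contains $x$, so
\begin{equation}\label{avg}
\sum_{x\in\Omega}\frac1k\sum_{h=1}^kP_{C\cup I_h(x)}\{\cR(C)\}\le2ne^{-b}.
\end{equation}

\emph{Covering.} Call an interval $I_h(x)$ \emph{heavy} if more than $t|I_h(x)|/S$ of its entries are read. Let $B$ be the union of the heavy intervals. Dyadic intervals are nested or disjoint, so the maximal heavy intervals partition $B$. Hence
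\begin{equation}\label{cover}
N\ge(t/S)|B| .
\end{equation}
For $x\in\Omega$, apply Lemma \ref{lem1} to the chain $I_1(x)\subset\dots\subset I_k(x)$ and the event $A_x=\cR(C)\cap\{x\notin B\}$. Summing over $x$ and using (\ref{avg}) gives
\[
\sum_{x\in\Omega}P_C(A_x)\le4ne^{-\delta b/2}+o(n)=o(n).
\]
Since $P_C\{\cR(C)\}\ge1-\beta$, it follows that $E_C|B|\ge(1-\beta)|\Omega|-o(n)=n-o(n)$. By (\ref{tt}) and (\ref{cover}),
\[
E_CN\ge(1-o(1))(1-\delta)^2\,nt^*/S .
\]
As $\delta$ is arbitrary, this gives the second term of (\ref{rho}).

\emph{The term $1/\ell$.} Repeat the reduction with $k=1$, $j_1=\min\cJ$ and $S=S_{j_1}$. Now call $I_1(x)$ heavy if at least one of its entries is read, so that $N\ge|B|/\ell$. On $A_x$ no entry of $I_1(x)$ is read, and therefore $P_C(A_x)=P_{C\cup I_1(x)}(A_x)$. By (\ref{avg}), $\sum_{x\in\Omega}P_C(A_x)=o(n)$. As before, $E_CN\ge(1-o(1))n/\ell$. $\square$

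\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}.}\\
We first bound the cost of the sieve tuned by (\ref{tune}). If $p=1$, then $N\le n\le(1+\delta)^4\rho n$. So assume $p=(1+\delta)^4\rho<1$, and let $k(j)$ be the rank of $S_j$ among the targets, with ties broken arbitrarily.

If $p2^j\ge2/\eta$, then $\kappa_j\ge(1+2\eta)^{-3/2}\ge1-4\eta\ge1/(1+\delta)$. By (\ref{rho}), $\sqrt{\rho S_j}\ge\sqrt{2\log k(j)}+\sqrt{2b}$. Since $u=\sqrt{2b}+o(1)$, for large $n$ we get
\begin{equation}\label{zbound}
z_j\ge(1+\delta)\sqrt{\rho S_j}-u\ge(1+\delta)\sqrt{2\log k(j)}+\delta\sqrt b .
\end{equation}
The sum of $e^{-z_j^2/2}$ over these scales is at most $e^{-\delta^2b/2}\sum_{k\ge1}k^{-(1+\delta)^2}$, which tends to zero.

The other scales satisfy $1\le p2^j<2/\eta$, so their number is bounded. For them $\kappa_j\ge1/8$, and (A2) gives $pS_j/b\to\infty$. Hence $z_j\to\infty$, and their contribution also tends to zero. By Theorem \ref{thm1}(b) and (A1), the cost is at most $\{(1+\delta)^4+o(1)\}\rho n$.

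Suppose that a full-data procedure has error at most $\beta/2$. Applied to the completed sequence of Corollary \ref{cor1}, it has error at most $\beta$ and reads no further entries. Letting $\delta\to0$ gives $Q\le(1+o(1))\rho n$, and Theorem \ref{thm2} gives the reverse inequality.

Finally, assume (A3). Since $D$ is fixed and $\beta\to0$, we have $\log\{DJn/(\alpha2^j)\}\sim\log\{Jn/(2^j\beta)\}$ uniformly in $j$. By (\ref{tune}), for large $n$ and all $j$,
\begin{equation}\label{final}
(1-4\eta)\sqrt{S_j}\ge\sqrt{2\log\{DJn/(\alpha2^j)\}}+u .
\end{equation}
Thus Theorem \ref{thm1}(d) applies, and the error is at most $7\beta/8$. If we take $p=1$ instead, Step 1 is empty, and the same proof gives a full-data procedure with error at most $3\beta/8$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm4}.}\\
We show that the statistic (\ref{rank}) satisfies (\ref{nulltail}) and (\ref{sigtail}) wherever they are used. Since $\rho\ge2b/\bar S$, we have $p\ell\to\infty$ and $\rho n\ge2bn^{5/6}$. So both $KL$ and the cost of the pilots are $o(\rho n)$. By (A3), $b\le\bar S/2\le n^{1/6}/2$.

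\emph{The pilots.} Call a pilot \emph{good} if its quantiles $c_a$ satisfy $|F(c_a)-a/M|\le3n^{-1/3}$ for all $a$. The fraction of its entries that carry signal is at most $KLn^{-5/6}\le n^{-1/3}$. The empirical distribution function of $m'$ independent draws from $F$ is uniformly within $x$ of $F$ except with probability $2e^{-2m'x^2}$ \citep{Massart}. Hence both pilots are good except with probability $4\exp(-2n^{1/6})$. This exception adds $o(\beta)$ to the error and $o(1)$ to the cost.

Fix $W\in\cW_j$ and $r\le R$. For large $n$, $W$ is disjoint from its pilot, and we condition on a good value of that pilot. The number $m=|W\cap G_r|$ satisfies $p_r\ell/2\le m\le2\sqrt n$. We consider $y$ in the range
\begin{equation}\label{range}
\delta\sqrt b\le y\le\sqrt{p_rS_j}.
\end{equation}
In this range $M=o(y^2)$ and $My^2\le Mp_rS_j=o(m)$. All estimates below are uniform in $W$, $r$, $y$, $\bmu$ and the good pilot.

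Let $\cV=\{v\in\mathbb R^M:\sum_av_a=0,\ \sum_av_a^2=M\}$. Write $v(x)=v_a$ when $x$ has color $a$, and put $T(v)=m^{-1/2}\sum_{i\in W\cap G_r}v(X_i)$. By the Cauchy--Schwarz inequality,
\[
Z_r(W)=(1-2\eta)\sup_{v\in\cV}T(v).
\]
Under $f$, each color has probability within $6n^{-1/3}$ of $1/M$. For $v\in\cV$ we have $\sum_a|v_a|\le M$, and so
\begin{equation}\label{mom}
|v(x)|\le\sqrt M,\qquad\sqrt m\,|Ev(\varepsilon_1)|=O(Mn^{-1/12})=o(1),\qquad Ev(\varepsilon_1)^2\le1+o(1).
\end{equation}
Here and below, $\varepsilon_1$ and $\varepsilon_2$ denote independent draws from $f$ that are independent of the pilot.

\emph{Null windows.} The sphere $\cV$ has a net of relative radius $\eta$ with at most $(3/\eta)^M$ points. The maximum of the linear function $T$ over this net is at least $(1-\eta)\sup_{\cV}T$. So $Z_r(W)\ge y$ forces $T(v)\ge(1+\eta)y$ for some $v$ in the net. By (\ref{mom}), $My^2=o(m)$ and Bernstein's inequality, this has probability at most
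\[
(3/\eta)^M\exp\{-(1-o(1))(1+\eta)^2y^2/2\}.
\]
Since $M=o(y^2)$, this is at most $e^{-y^2/2}$ for large $n$, which is (\ref{nulltail}).

\emph{Segments of small height.} Let $W=W(I)$, where $I$ has height $\nu$. The score $\psi=-f'/f$ can be written as $\varphi_0\circ F$ almost surely under $f$, where $\varphi_0\in L^2[0,1]$ has mean zero and norm one. Choose a Lipschitz function $\varphi$ with mean zero, norm one and $\int\varphi\varphi_0\ge1-\eta/2$. Let $v\in\cV$ be obtained by centering and normalizing $(\varphi(a/M))_{a\le M}$. Since the pilot is good and $M\to\infty$, we have $\sup_x|v(x)-\varphi(F(x))|\to0$. In particular, $v$ is bounded uniformly in $n$.

Finite Fisher information implies $f'\in L^1$. Hence $\|f(\cdot-\nu)-f-\nu\psi f\|_1=o(\nu)$ as $\nu\to0$. So there is $\nu_0>0$, depending only on $f$ and $\eta$, such that for large $n$ and all $|\nu|\le\nu_0$,
\[
\operatorname{sign}(\nu)\{Ev(\varepsilon_1+\nu)-Ev(\varepsilon_1)\}\ge(1-\eta)|\nu|,\qquad Ev(\varepsilon_1+\nu)^2\le1+\eta .
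\]
For such $\nu$ put $T'=(1-2\eta)\operatorname{sign}(\nu)T(v)$, so that $Z_r(W)\ge T'$. By (\ref{mom}) and $p\ell\to\infty$, for large $n$,
\[
ET'\ge(1-o(1))\frac{(1-2\eta)(1-\eta)}{\sqrt{1+\eta}}\,|\nu|\sqrt{p_r|I|}-o(1)\ge(1-4\eta)\sqrt{p_rS_j}.
\]
Also $\operatorname{Var}T'\le(1-2\eta)^2(1+\eta)\le1-2\eta$. Bernstein's inequality gives
\[
P(T'<ET'-y)\le\exp\Big\{-\frac{y^2}{2(1-2\eta+o(1))}\Big\}\le\tfrac12e^{-y^2/2}
\]
for large $n$, because $y\to\infty$. This is (\ref{sigtail}) with $\kappa_j=1-4\eta$.

\emph{Segments of large height.} For $|\nu|>\nu_0$, construct $v$ from $\varphi(x)=\sqrt3(2x-1)$ instead. Then
\[
\operatorname{sign}(\nu)\,E\varphi(F(\varepsilon_1+\nu))\ge2\sqrt3\,P(0<\varepsilon_2-\varepsilon_1\le\nu_0).
\]
The right side is positive, because $\varepsilon_2-\varepsilon_1$ is symmetric, has no atoms, and puts mass on every neighborhood of zero. So $T'$, defined as before, has mean at least $c\sqrt m$ for a constant $c>0$. By Hoeffding's inequality, $P(T'<c\sqrt m/2)\le e^{-c'm}$ for a constant $c'>0$. Since $y^2\le p_rS_j=o(m)$, (\ref{sigtail}) follows again.

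\emph{Conclusion.} If $p<1$, then (\ref{zbound}) holds for every scale, because $\kappa_j=1-4\eta$. The proof of Theorem \ref{thm1} uses the two tail bounds at $y=2^rz_j$ and $y=2^ru$ for $r<R$, and at $y=u$ and $y=\sqrt{2\log\{DJn/(\alpha|W|)\}}$ for $r=R$. By (\ref{zbound}), (\ref{final}) and $n/|W|\ge K$, all these values lie in the range (\ref{range}). The proofs of Theorems \ref{thm1} and \ref{thm3} therefore apply, with (\ref{final}) as the hypothesis of part (d). They give an error of at most $7\beta/8+o(\beta)$ and a cost of at most $\{(1+\delta)^4+o(1)\}\rho n$. For regular $f$, Theorem \ref{thm2} gives the matching lower bound. $\square$

\end{document}
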